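# Unflattening Reward Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of reward machines (HRM) can be exponentially smaller than a flat reward machine for the same task. Existing HRMs, however, are handcrafted or learned from a curriculum that already names the subtasks. We ask whether a nearly smallest hierarchy can be *computed from the flat machine alone*. For acyclic machines with $N$ states over a fixed set of propositions, we give a randomized polynomial-time $O(\log N)$-approximation. The ratio stays polylogarithmic whenever the cycle rank and the number of labels are polylogarithmic. Neither restriction can be dropped: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio $2^{\log^{1-\epsilon}N}$ is unattainable both for cyclic machines over two propositions and for acyclic machines over $O(\log N)$ propositions. The difficulty with cycles comes from one assumption of the formalism, the ban on circular calls. We show that this ban costs a quadratic number of states in the worst case, and that lifting it for tail calls removes the dependence on cycle rank.

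## 1. Introduction

Reward machines (RMs; Toro Icarte et al., 2018) describe reinforcement learning tasks by automata over high-level events. Furelos-Blanco et al. (2023) let these automata call each other, obtaining hierarchies of RMs (HRMs). They prove that every HRM can be flattened, at a cost that may be exponential. Their learner obtains hierarchies from a curriculum in which the subtasks and their levels are given.

Many RMs come with no such information, for instance those compiled from temporal logic or inferred by a flat learner. This raises the converse of the flattening problem: *given a flat RM, how small can a hierarchy for it be, and can we find one?* We call this problem *unflattening*. It is not a matter of locating repeated subgraphs. One RM may be entered in different ways under different contexts, and minimizing a flattened machine merges parts of different calls.

Our *contributions* are as follows:

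1. We relate every HRM for a task to the task's *prime subtasks*, which can be read off the flat machine (Section 3).
2. We give an *algorithm* whose output is within a logarithmic factor of the smallest HRM when the cycle rank and the number of labels are bounded (Section 4). This covers all the tasks of Furelos-Blanco et al.
3. We show that forbidding circular calls has a *tight quadratic* cost (Section 5).
4. We prove that unflattening is as *hard to approximate* as directed multicut once either the cycle rank or the number of labels is unrestricted (Section 5).

The proofs are in the appendices.

## 2. Background

Let $\Sigma\subseteq 2^{\mathcal P}$ be the set of labels that can be observed over the propositions $\mathcal P$, and let $\sigma=|\Sigma|$. For a language $K$, the *quotient* by a word $w$ is $w^{-1}K=\{x: wx\in K\}$. The *norm* $\|K\|$ is the length of a shortest word of $K$.

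**Hierarchies of Reward Machines.** An HRM $H$ is a set of RMs, one of which is the root. Each RM has one initial state, and its accepting and rejecting states have no outgoing edges. An edge from $u$ to a *return state* $v$ calls an RM, or the trivial *leaf*, under a formula called its context. A label *starts* this call if it satisfies the context and, unless the callee is the leaf, also starts a call from the callee's initial state. A label starts at most one call from each state. No RM may be called, directly or indirectly, from itself. A flat RM calls only the leaf. The size $|H|$ is the total number of states.

We write the semantics of Furelos-Blanco et al. in stack notation. For a state $u$ that neither accepts nor rejects, let

$$
\mathrm{next}(u,a)=\begin{cases}u&\text{if $a$ starts no call from $u$,}\\ v&\text{if $a$ starts a leaf call with return state $v$,}\\ \mathrm{next}(u^0_M,a)\,v&\text{if $a$ starts a call to $M$ with return state $v$,}\end{cases}
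$$

where $u^0_M$ is the initial state of $M$. A *configuration* is a word of states, whose first state is its *top*. The initial configuration is the root's initial state. Reading $a$ replaces the top $u$ by $\mathrm{next}(u,a)$ and then deletes accepting states from the front. A trace is accepted once the configuration is empty, and rejected once its top is rejecting.

Let $L(\gamma)$ be the set of words that empty $\gamma$ exactly at their end. Thus $L(u)=\{\varepsilon\}$ for accepting $u$, and $L(u)=\emptyset$ for rejecting $u$. These languages are prefix-free and satisfy

$$
L(\gamma\gamma')=L(\gamma)L(\gamma'),\qquad a^{-1}L(u)=L(\mathrm{next}(u,a)).\tag{1}
$$

The language $L$ of the initial configuration is the *goal language*, and we call $H$ an HRM *for* $L$. The goal language determines all rewards. We exclude the trivial cases $L=\emptyset$ and $L=\{\varepsilon\}$.

**Primes.** A nonempty prefix-free language other than $\{\varepsilon\}$ is *prime* if it is not a concatenation of two such languages. We use two known facts. Every nonempty prefix-free language $K$ has a unique factorization into primes (Perrin, 1972; see also Bastien et al., 2006). We denote this word of primes by $\lambda(K)$. For regular $K$, it is computable in polynomial time from a deterministic automaton (Czyzowicz et al., 2003). Note that $|\lambda(K)|\le\|K\|$.

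**Cycle Rank.** We ignore self-loops throughout, including when we call an RM acyclic. The *cycle rank* (Eggan, 1963) of a single vertex is 0. For a larger strongly connected digraph $G$, it is $1+\min_v\operatorname{rank}(G-v)$. For any other digraph, it is the maximum over the strong components. Taking subgraphs does not increase it.

A recursive choice of the deleted vertices, or *pivots*, is an *elimination forest*, and the rank is the least depth of such a forest. For an $n$-vertex digraph of rank $r$, exhaustive search finds an optimal forest in time $n^{O(r+1)}$. A forest of depth $O(r\log^{3/2}n)$ can be found in polynomial time (Gruber, 2012, Theorem 11).

## 3. Formalization of Unflattening

**Definition 1.** The *unflattening problem* takes the transition table of a flat RM with $N$ states and goal language $L$, and asks for an HRM for $L$ with the fewest states. This minimum is $\mathrm{opt}(L)$.

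An HRM is *prompt* if it rejects exactly the traces that have no accepted extension. Prompt HRMs for the same language accept and reject the same traces, so they are equivalent in the sense of Furelos-Blanco et al. All HRMs we construct are prompt, and our lower bounds hold for all HRMs for $L$. For prompt inputs, our results therefore also hold under that notion of equivalence. For other inputs, the output gives the same rewards but may detect dead-ends earlier.

**Definition 2.** A *circular HRM* is an HRM that may have cycles of calls, provided that every word $\mathrm{next}(u,a)$ is finite. The least size of a circular HRM for $L$ is $\mathrm{opt}^\circ(L)$, so $\mathrm{opt}^\circ(L)\le\mathrm{opt}(L)$. A *tail call* is a call whose return state is accepting.

**Definition 3.** The set $\Pi$ of *prime subtasks* of $L$ consists of the prime factors of its nonempty quotients. For $P\in\Pi$ and $a^{-1}P\neq\emptyset$, let $\alpha_{P,a}=\lambda(a^{-1}P)$. These words and $\lambda(L)$ are the *rule words*. The *dependency graph* $D$ has an edge $P\to Q$ whenever $Q$ occurs in some $\alpha_{P,a}$.

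Each $P\in\Pi$ is the *first* prime of some quotient, since we can read one word from each prime that precedes it. Hence $\alpha_{P,a}$ is a prefix of the factorization of a quotient. It follows that the rule words lie in $\Pi^*$, have length less than $N$, and are computable in polynomial time.

**Example 1.** Let $\langle p\rangle$ be the prime consisting of the traces that end at the first label containing $p$. The task BOOK of Furelos-Blanco et al. factorizes as $P\langle\text{workbench}\rangle\langle\text{table}\rangle$, where

$$\alpha_{P,\emptyset}=P,\quad \alpha_{P,\{\text{sugarcane}\}}=\langle\text{workbench}\rangle\langle\text{rabbit}\rangle,\quad \alpha_{P,\{\text{rabbit}\}}=\langle\text{workbench}\rangle\langle\text{sugarcane}\rangle .$$

Their exponential example of height $h$ has just two prime subtasks, and factorizes as $(\langle a\rangle\langle b\rangle)^{2^{h-1}}$.

The RMs of a small hierarchy need not implement primes. Nevertheless, the hierarchy forces the rule words to be repetitive. Following the idea of string attractors (Kempa and Prezza, 2018), call a set of words *$k$-covered* if there is a finite family of words, with at most $k$ marked positions in total, in which every nonempty factor of the set has an occurrence containing a mark.

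**Lemma 1.** *If $L$ has a circular HRM with $n$ states, then $|\Pi|\le n$. Moreover, the rule words are $(\sigma+1)n$-covered and have length at most $2^{(\sigma+1)n}$.*

The proof is in Appendix A.

## 4. Computing Small HRMs

A *straight-line program* (SLP) is an acyclic set of rules $X\to YZ$, one for each nonterminal $X$. It *generates* a word if one of its symbols expands to that word. Our algorithm has three steps.

**Factorization.** Compute the rule words and the dependency graph.

**Compression.** Build one SLP that generates every rule word, both with and without its last letter. Empty words are omitted.

**Assembly.** Turn each SLP rule into an RM that makes two consecutive calls, and build an RM for each prime. Mutually dependent primes cannot all call each other, so some must be copied into the RMs of others. An elimination forest of $D$ decides which.

**Theorem 1.** *Let a flat RM have $N$ states and goal language $L$, and let $r$ be the cycle rank of the minimal automaton of $L$. Each of the following can be computed by a randomized algorithm in time polynomial in $N$ and $\sigma$. The output is always a prompt hierarchy for $L$, and the size bounds hold in expectation.*

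- *(a) If $r$ is bounded by a constant, an HRM of size $O(\sigma\log N)\cdot\mathrm{opt}^\circ(L)$.*
- *(b) For any $r$, an HRM of size $O\big(\sigma(\log N+r\log^{3/2}N)\big)\cdot\mathrm{opt}^\circ(L)$.*
- *(c) For any $r$ and constant $\sigma$, an HRM of size $O(\sqrt N)\cdot\mathrm{opt}^\circ(L)$.*
- *(d) For any $r$, a circular HRM of size $O(\sigma\log N)\cdot\mathrm{opt}^\circ(L)$ in which every call on a cycle is a tail call.*

The proof is in Appendix B. Since $\mathrm{opt}^\circ\le\mathrm{opt}$, parts (a)–(c) are approximation guarantees for unflattening. They compare the output with hierarchies of any height and with any contexts.

Acyclic flat RMs have $r=0$, because repeating a cycle of the minimal automaton $N$ times would produce a cycle in the RM. Part (a) therefore applies to them.

## 5. Limits of Unflattening

The copying in the assembly step cannot be avoided. An RM has a single initial state, and the only information it receives from its caller is the current label. A well-connected subtask that is entered at many places must therefore be stored many times.

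**Theorem 2.** *For constant $\sigma$, every regular goal language satisfies $\mathrm{opt}(L)=O(\mathrm{opt}^\circ(L)^2)$. Conversely, for infinitely many $n$ there is a task over two propositions that has a circular HRM with $O(n)$ states and a flat RM with $O(n^2)$ states, while every HRM for it has $\Omega(n^2)$ states.*

For these tasks, HRMs save only a constant factor over flat machines.

Deciding what to copy is also hard. Giving a state its own RM relieves the callers of copying what lies beyond it, much as deleting a vertex disconnects a graph. In *directed multicut*, we are given a digraph and pairs of terminals, and must delete the fewest edges so that no source reaches its own sink. Chuzhoy and Khanna (2009) prove that, unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, the optimum of an $n$-vertex instance cannot be approximated within $2^{\log^{1-\epsilon}n}$ for any $\epsilon>0$, even on acyclic digraphs. Their randomized gap reduction likewise excludes randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

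**Theorem 3.** *From an acyclic multicut instance with optimum $\mu\ge1$, one can compute in polynomial time a number $\Delta$ and a prompt flat RM whose goal language satisfies $\mathrm{opt}(L)=\Theta(\mu\Delta)$. The RM can be chosen to have either of these properties:*

- *(a) it uses two propositions;*
- *(b) it is acyclic and uses $O(\log N)$ propositions.*

*In case (b), also $\mathrm{opt}^\circ(L)=\Theta(\mu\Delta)$. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither class admits a randomized polynomial-time $2^{\log^{1-\epsilon}N}$-approximation for any $\epsilon>0$.*

Theorems 2 and 3 are proved in Appendix C. Together with Theorem 1, they give the following ratios.

| Input | HRMs | Circular HRMs |
|---|---|---|
| Fixed labels, acyclic | $O(\log N)$ | $O(\log N)$ |
| Fixed labels, cycles allowed | $O(\sqrt N)$; hard within $2^{\log^{1-\epsilon}N}$ | $O(\log N)$ |
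| Polynomially many labels, acyclic | hard within $2^{\log^{1-\epsilon}N}$ | hard within $2^{\log^{1-\epsilon}N}$ |

## 6. Related Work

**Hierarchical Machines.** Furelos-Blanco et al. (2023) minimize the root for a given library of lower RMs, and leave the compression of HRMs as future work. We optimize the library as well. Alur et al. (1999) study the succinctness of hierarchical state machines. Biggar et al. (2021) decompose finite-state machines into nested modules, with aims other than saving states through reuse. Jinnai et al. (2019) prove that finding options is hard to approximate when the objective is planning time. We know of no earlier approximation bounds for unflattening.

**Prime Decompositions.** Czyzowicz et al. (2003) factorize regular prefix codes in order to store automata compactly, and our rule words are the prime normal form of Bastien et al. (2006). These are the closest precedents for our algorithm. The normal form alone can be exponentially larger than the best HRM, as Example 1 shows, and it may contain circular dependencies.

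**Grammar Compression.** For a single goal trace and constant $\sigma$, unflattening is the smallest grammar problem up to constant factors. Theorem 1(a) extends the $O(\log N)$ ratio of Rytter (2003) and Charikar et al. (2005) from words to machines. Our compression step is the restricted version, due to Kociumaka, Radoszewski, Rytter and Waleń, of Jeż's (2015) recompression. Its locality and sparsity arguments follow Kociumaka et al. (2023). That work produces grammars with repetition rules, which HRMs lack, so we also have to account for the cost of expanding them.

**Designs.** The overlapping index sets in our reduction are borrowed from Nisan and Wigderson (1994).

## 7. Conclusions and Future Work

When a task has few labels and low cycle rank, a nearly smallest hierarchy can be recovered from its flat RM without a curriculum. If either condition is dropped, the problem is as hard to approximate as directed multicut. Admitting circular tail calls, which need no additional stack, removes the obstacle posed by cycles.

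Two gaps remain. We do not determine the best ratio for general RMs over fixed labels, although any polynomial hardness for acyclic multicut would transfer through Theorem 3. We also do not know whether the linear dependence on $\sigma$ is optimal. Finally, our results concern size only, and the effect of the computed hierarchies on policy learning has yet to be tested.

## References

- Alur, R., Kannan, S., and Yannakakis, M. Communicating hierarchical state machines. *ICALP*, 1999.
- Bastien, C., Czyzowicz, J., Fraczak, W., and Rytter, W. Prime normal form and equivalence of simple grammars. *Theor. Comput. Sci.*, 2006.
- Biggar, O., Zamani, M., and Shames, I. Modular decomposition of hierarchical finite state machines. Preprint, 2021.
- Charikar, M., et al. The smallest grammar problem. *IEEE Trans. Inf. Theory*, 2005.
- Chuzhoy, J. and Khanna, S. Polynomial flow-cut gaps and hardness of directed cut problems. *J. ACM*, 2009.
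- Czyzowicz, J., Fraczak, W., Pelc, A., and Rytter, W. Linear-time prime decomposition of regular prefix codes. *Int. J. Found. Comput. Sci.*, 2003.
- Eggan, L. C. Transition graphs and the star-height of regular events. *Michigan Math. J.*, 1963.
- Furelos-Blanco, D., Law, M., Jonsson, A., Broda, K., and Russo, A. Hierarchies of reward machines. *ICML*, 2023.
- Gruber, H. Digraph complexity measures and applications in formal language theory. *DMTCS*, 2012.
- Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bull. AMS*, 2006.
- Jeż, A. Approximation of grammar-based compression via recompression. *Theor. Comput. Sci.*, 2015.
- Jinnai, Y., et al. Finding options that minimize planning time. *ICML*, 2019.
- Kempa, D. and Prezza, N. At the roots of dictionary compression: string attractors. *STOC*, 2018.
- Kociumaka, T., Navarro, G., and Prezza, N. Toward a definitive compressibility measure for repetitive sequences. *IEEE Trans. Inf. Theory*, 2023.
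- Nisan, N. and Wigderson, A. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.
- Perrin, D. Codes conjugués. *Information and Control*, 1972.
- Rytter, W. Application of Lempel–Ziv factorization to the approximation of grammar-based compression. *Theor. Comput. Sci.*, 2003.
- Toro Icarte, R., Klassen, T. Q., Valenzano, R., and McIlraith, S. A. Using reward machines for high-level task specification and decomposition in reinforcement learning. *ICML*, 2018.

## A. Proof of Lemma 1

Each $P\in\Pi$ is the first prime of a quotient of $L$. That quotient is the language of a reachable configuration. By (1) and unique factorization, $P$ is then the first prime of $L(u)$ for the top state $u$. Hence $|\Pi|\le n$.

Consider the *hidden words* $\lambda_u=\lambda(L(u))$ and $\lambda_{u,a}=\lambda(a^{-1}L(u))$, defined whenever these languages are nonempty. There are at most $(\sigma+1)n$ of them, and $\lambda(L)$ is among them. If $\lambda_u=P\beta$, then $\lambda_{u,a}=\lambda(a^{-1}P)\beta$. So every rule word is a prefix of a hidden word.

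Order the hidden words by the norms of their languages. Break ties by putting the words $\lambda_u$ first and sorting the others by $|\mathrm{next}(u,a)|$. Each nonempty hidden word has one of three forms:

1. It is $\lambda_u=P\beta$. If $a$ begins a shortest word of $L(u)$, then $\beta$ is a suffix of the earlier word $\lambda_{u,a}$, whose norm is smaller by one. We mark the first position of $\lambda_u$.
2. It is $\lambda_{u,a}$, where $a$ starts a leaf call or no call. It then equals an earlier word $\lambda_v$.
3. It is $\lambda_{u,a}=\lambda_{u^0_M,a}\lambda_v$, a concatenation of two earlier words. We mark the first position of the second part, if there is one.

Take any nonempty factor of a hidden word, and the earliest hidden word containing it. This word has form 1 or 3, and the occurrence must contain its mark. This proves the covering claim.

Finally, consider the earliest hidden word with a given positive norm. That norm is one more than a smaller norm, or the sum of two smaller norms. There are at most $(\sigma+1)n$ different norms, so each is at most $2^{(\sigma+1)n}$. The same bound holds for the lengths. ∎

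## B. Algorithm Details

### B.1. Compression

**Lemma 2.** *Let $\mathcal A$ be a $k$-covered set of nonempty words of length at most $\ell$, where $\ell\geq2$. Given only $\mathcal A$, a randomized polynomial-time algorithm builds an SLP generating $\mathcal A$ with $O((k+|\mathcal A|)\log\ell)$ rules in expectation.*

*Proof.* We maintain a partition of each word into *phrases*, initially single letters. The *name* of a phrase consists of its letters and the steps at which its inner boundaries were removed. Let $\theta_s=(8/7)^{\lfloor s/2\rfloor}$ and $T=\lceil\log_{8/7}\ell\rceil$. In step $s=0,\dots,2T-1$, a phrase is *short* if its length is at most $\theta_s$.

- If $s$ is even, merge each maximal run of two or more short phrases with the same name.
- If $s$ is odd, color each name *left* or *right* by an independent fair coin. Merge each short left phrase with the next phrase if that one is short and right.

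*Stage $s$* is the partition before step $s$, and stage $2T$ is the final one. The SLP has one rule for each name created by pairing. It has at most $2\log_2 j$ rules for each name created from a run of $j$ phrases. Further rules concatenate the final phrases of each word.

For the analysis, run the process on the covering family too, with the same coins. Also mark both ends of each word of $\mathcal A$, giving $k'\le k+2|\mathcal A|$ marks. The *window* of a mark at stage $s$ consists of the positions within distance $17\theta_s$ of it. Let $Y_s$ be the number of stage-$s$ phrases that meet such a window.

*Sparsity.* Fix an interval $J$, and let $X_i$ count the boundaries inside it at stage $2i$. After step $2i$, adjacent short phrases have different names. At most $|J|/\theta_{2i}$ long phrases lie within $J$. So all but $2+2|J|/\theta_{2i}$ of the remaining boundaries are each removed in the next step with probability $1/4$. Therefore

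$$\mathbb E X_{i+1}\le\tfrac34\,\mathbb EX_i+\tfrac12+\frac{|J|}{2\theta_{2i}}.$$

Induction gives $\mathbb EX_i\le2+4|J|/\theta_{2i}$. Hence $\mathbb EY_s=O(k')$ for every $s$.

*Locality.* Let $\rho_s=\sum_{t<s}\lfloor\theta_t\rfloor\le16\theta_s$, and fix the coins. If a gap between letters has $\rho_s$ letters on each side, those letters determine whether it is a boundary at stage $s$. This follows by induction, since step $s$ treats a boundary according to the letters and the histories of the gaps within distance $\lfloor\theta_s\rfloor$.

Consequently, every stage-$s$ name in $\mathcal A$ belongs to some phrase within distance $\rho_s$ of a mark. Indeed, either the phrase is that close to an end of its word, or we can extend it by $\rho_s$ letters on both sides and take an occurrence of the extension that contains a mark. So $\mathcal A$ has at most $Y_s$ names at stage $s$.

*Counting rules.* Pairing uses at most $\sum_sY_s$ rules. The final concatenations use at most $Y_{2T}$, since each word of $\mathcal A$ then lies in a window. For a name created at step $s$ from $j$ phrases of length $b$, we have

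$$\log_2j\le\min(j,\theta_s/b)+\max\{0,\log_2(jb/\theta_s)\}.$$

The name occurs within distance $\rho_{s+1}\le16\theta_s$ of a mark. At least $\min(j,\theta_s/b)$ of the parts of that occurrence meet the mark's window. Different names give disjoint occurrences, so the first terms sum to at most $Y_s$ over the names created at step $s$.

The name also survives in $\mathcal A$ as long as $\theta_t<jb$. Its second term is thus at most the number of stages at which it is present. All second terms therefore sum to at most $\sum_sY_s$. The SLP has $O(\sum_sY_s)$ rules, which is $O(k'T)$ in expectation. ∎

### B.2. Assembly

**Lemma 3.** *If $Q$ occurs in $\alpha_{P,a}$ before the last position, then $D$ has no path from $Q$ to $P$. Moreover, $D$ has cycle rank at most $r$.*

*Proof.* Along an edge $Q\to Q'$, some quotient of $Q$ has first prime $Q'$. A path from $Q$ to $P$ would therefore give $w^{-1}P=PK$ with $\|K\|\ge1$. A quotient $PK_0$ of $L$ would then have the infinitely many quotients $PK^iK_0$, contradicting regularity.

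Now fix a strong component $C$ of $D$ and a quotient with factorization $P_0\beta$, where $P_0\in C$. For $Q\in C$, let $V_Q$ be the set of quotients whose factorization ends in $Q\beta$. These sets are disjoint. By the first claim, each edge $P\to Q$ within $C$ comes from a rule word ending in $Q$. It thus gives a path of the minimal automaton from $P\beta$ to $Q\beta$ whose states after the first lie in $V_Q$. Fix one such path per edge.

We show by induction on $|C'|$, for $C'\subseteq C$, that any subgraph $G$ containing the paths for $D[C']$ has rank at least that of $D[C']$. We may assume that $D[C']$ is strongly connected with at least two vertices, and that $G$ is the union of these paths. Then $G$ is strongly connected. Choose a state $x$ whose deletion lowers its rank, say $x\in V_P$. The graph $G-x$ contains the paths for $D[C'-P]$. Hence

$$\operatorname{rank}D[C']\le1+\operatorname{rank}D[C'-P]\le 1+\operatorname{rank}(G-x)=\operatorname{rank}G.\qquad∎$$

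**Lemma 4.** *Given an elimination forest of $D$ of depth $\bar r$ and an SLP with $g$ rules from the compression step, one can build in polynomial time a prompt HRM for $L$ with $O(\sigma(\bar r+1)|\Pi|+g)$ states.*

*Proof.* List the primes recursively. Order the strong components so that edges between them go to earlier ones. For each component $B$, list its pivot $P$, call $B$ the *body* of $P$, and recurse on $B-P$. A singleton is its own pivot. Each prime lies in at most $\bar r+1$ bodies, and every edge leaving the body of $P$ ends at a prime listed before $P$.

For an SLP rule $X\to YZ$, the three-state RM $M_X$ calls $M_Y$ and then $M_Z$, both with context $\top$.

For a prime $P$ with body $B$, the RM $M_P$ has an accepting state, a rejecting state, and a state $[Q]$ for each $Q\in B$. It starts at $[P]$. From $[Q]$, the label $a$ leads to rejection if $a^{-1}Q=\emptyset$. Otherwise, by Lemma 3, $\alpha_{Q,a}$ is either $\gamma Q'$ with $Q'\in B$, or just $\gamma$, where $\gamma$ has no letter in $B$. The *target* is $[Q']$ in the first case and the accepting state in the second. If $\gamma$ is empty, $a$ leads to the target by a leaf call. If not, $a$ leads by a leaf call to a new state, which calls the RM of the symbol generating $\gamma$ and returns to the target.

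The root is the RM of the symbol generating $\lambda(L)$. All primes in $\gamma$ precede $P$, so there are no circular calls.

Assign to each state its intended language: $Q$ for $[Q]$, $a^{-1}Q$ for the new state, and the remaining product for a state of $M_X$. Every label starts a call from every state that neither accepts nor rejects, and the intended languages satisfy (1). By induction on word length, they are the actual languages. Only rejecting states have empty language, and they are entered only by leaf calls. So the HRM is prompt. ∎

### B.3. Proof of Theorem 1

Let $n=\mathrm{opt}^\circ(L)$. By Lemma 1, the compression step receives $O(\sigma n)$ words that are $O(\sigma n)$-covered. Their lengths are at most $\ell=\min(N,2^{(\sigma+1)n})$. Lemmas 2 and 4 give

$$\mathbb E|H|=O\big(\sigma n(\bar r+\log\ell)\big).\tag{2}$$

Parts (a) and (b) follow from Lemma 3 and the forest algorithms of Section 2.

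For (c), every forest has $\bar r\le|\Pi|\le n$. Return the smaller of $H$ and the minimal prompt flat RM. The expected size is $O(\min(N,n^2+n\log N))=O(n\sqrt N)$.

For (d), omit the bodies and take $\gamma=\alpha_{P,a}$, so that every target is accepting. This uses $O(\sigma|\Pi|+g)$ states. The words $\mathrm{next}(u,a)$ are finite because the initial state of $M_P$ calls only the leaf. The only non-tail calls to RMs go from $M_X$ to $M_Y$ for rules $X\to YZ$. If such a call lay on a cycle, a prime before the last position of some $\alpha_{P,a}$ would reach $P$ in $D$, contradicting Lemma 3. ∎

## C. Lower Bound Details

### C.1. Network Tasks

A *network* is a digraph on vertices $1,\dots,n_\Gamma$, with a list $s_1,\dots,s_q$ of *sources* that have no incoming edges. Each vertex has at most two outgoing edges, with distinct labels from $\{0,1\}$. Using two more labels $\mathsf c$ and $\mathsf d$, define the languages $L_v$ as the least solution of

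$$L_v=\{\mathsf d,\ \mathsf c^v\}\ \cup\bigcup_{v\xrightarrow{a}v'}aL_{v'}\ \cup\ E_v .$$

The task is $L=L_{s_1}\cdots L_{s_q}$. The set $E_v$ is empty except as specified next.

A *trap* is a set of vertices with no edges leaving it, which is entered only at its $W$ *ports*. We use two kinds.

- A *cyclic trap* is $\mathbb Z_W$ for a prime number $W$, with edges $z\to z+1$ and $z\to z^{-1}$, where $0^{-1}=0$. Every vertex is a port.
- A *wide trap* has ports $z_1,\dots,z_W$ and further vertices $f_1,\dots,f_W,g_1,\dots,g_W$, none with outgoing edges. It uses additional labels $\mathsf a_1,\dots,\mathsf a_W$, with $E_{z_i}=\bigcup_j\mathsf a_jL_{f_i}L_{g_j}$.

The graphs on $\mathbb Z_W$ joining $z$ to $z\pm1$ and $z^{-1}$ have edge expansion bounded below by a positive constant (see Hoory et al., 2006). Equally many steps $+1$ and $-1$ leave any set. So there is a constant $\eta\in(0,1]$ such that every set $A$ of at most $W/2$ vertices of a cyclic trap has at least $\eta|A|$ out-neighbors outside $A$.

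The languages $L_v$ are prefix-free. They are prime because they contain $\mathsf d$, and distinct because of $\mathsf c^v$. A prompt flat RM for $L$ remembers the current source, and either the current vertex or the number of $\mathsf c$'s remaining. It has $O(qn_\Gamma)$ states. With wide traps it may also remember a pending $g_j$, and has $O(qn_\Gamma^2)$ states. It is acyclic if the network is.

### C.2. Blocks

Fix any HRM $H$ for $L$. If all traps are wide, $H$ may be circular.

A configuration is *live* if it is nonempty, has nonempty language, and is reached by a word over $\{0,1,\mathsf d\}$. Its language is then

$$L_vL_{s_{j+1}}\cdots L_{s_q}\quad\text{for some $j$ and some $v$ reachable from $s_j$.}\tag{3}$$

Its top state $u$ is called *active*. By unique factorization, $L(u)=L_vK$, where $v$ and $K$ depend only on $u$. We call $v$ the *type* of $u$ and $K$ its *remainder*. A *block* is the set of active states with a given RM and a given remainder.

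An *entry state* is an active state that is either the root's initial state or the last state of some $\mathrm{next}(u^0_M,a)$ with $a\in\{0,1,\mathsf d\}$. Each RM has at most four. Their types are the *entry vertices*. A vertex is *private* to a source if it is reachable from that source and from no other.

**Lemma 5.**

- *(a) Suppose a block contains type $v$, and $v\to v'$ is an edge. Then the block contains type $v'$, or $v'$ is the type of an entry state. If $H$ is not circular, that entry state lies in an RM of smaller height.*
- *(b) A block contains private types of at most four sources.*

*Proof.* (a) Let $u$ have type $v$ and remainder $K$, and read the edge's label $a$ in a live configuration with top $u$. Since $L(\mathrm{next}(u,a))=L_{v'}K$, the first non-accepting state $u'$ of $\mathrm{next}(u,a)$ is active and has type $v'$. If $u'$ is the last state of this word, it lies in the RM of $u$ and has remainder $K$. Otherwise it is an entry state of a called RM.

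(b) For each state $u$ of the block, choose a run to a live configuration $u\gamma$. We claim that the run passes through some $e\gamma$, where $e$ is an entry state of the same RM, and never exposes $\gamma$ afterwards.

If $\gamma$ is empty, take the initial configuration. Otherwise, consider the last configuration of length at most $|\gamma|$. The next step fills position $|\gamma|+1$ from the bottom with a state $e$ that is not last in the word pushed. This state is unchanged until it becomes the top, so it is an entry state. Afterwards, that position holds only states of the same RM. This proves the claim.

Now let $u$ and $u'$ in the block have the same $e$, and have types $v$ and $v'$ private to $s_j$ and $s_{j'}$. From $e\gamma$, read the word that leads from $e$ to $u'$. This reaches $u'\gamma$. By (3) applied to $u\gamma$, we have $KL(\gamma)=L_{s_{j+1}}\cdots L_{s_q}$. So $u'\gamma$ is live, and (3) shows that $v'$ is reachable from $s_j$. Hence $j=j'$. There are at most four choices of $e$. ∎

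For a trap $Z$, let $n_Z$ count the states whose language has first prime $L_v$ for some $v\in Z$. Then $\sum_Zn_Z\le|H|$.

**Lemma 6.** *There is an absolute constant $c_0$ with the following property. For each trap $Z$ with $W$ ports, some blocks can be declared* heavy *for $Z$, and some ports* spoiled*, so that:*

- *(a) a block containing a type with an edge to an unspoiled port of $Z$ is heavy for $Z$;*
- *(b) the heavy blocks and spoiled ports together number at most $c_0n_Z/W$.*

*Proof for cyclic traps.* A block is heavy if it contains at least $W/4$ types from $Z$, and light otherwise. There are $h\le4n_Z/W$ heavy blocks. A port is spoiled if it is an entry vertex or a type in a light block. Lemma 5(a) gives (a).

List the light blocks by nondecreasing height of their RMs. Let $A_i$ be the set of types from $Z$ in the first $i$ of them. By Lemma 5(a), an out-neighbor of $A_i$ outside $A_i$ is the type of an entry state in a lower RM. That state's block is heavy, since otherwise it would already have been listed. So $A_i$ has at most $4h$ such out-neighbors.

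Each light block adds fewer than $W/4$ vertices. If some $A_i$ has size at least $W/4$, the first such set has size below $W/2$. Expansion then gives $W\le16h/\eta$. Otherwise the last $A_i$ has size at most $4h/\eta$, and at most $4h$ other ports are entry vertices. In both cases, at most $16h/\eta$ ports are spoiled.

*Proof for wide traps.* Let $u$ be active with type $z_i$ and remainder $K$. For each $j$, we have $L(\mathrm{next}(u,\mathsf a_j))=L_{f_i}L_{g_j}K$. The second prime belongs to the factorization of one state $w$ of this word, which we call the *witness* of $(u,j)$. The factorization of $L(w)$ begins with $L_{g_j}$ or with $L_{f_i}L_{g_j}$. So $w$ is counted by $n_Z$ and determines $j$.

If $w$ is the last state of the word, call the witness *inner*. It then determines $K$ and the RM of $u$, and hence the block of $u$. Otherwise call it *outer*. It is then the last state of $\mathrm{next}(u^0_M,\mathsf a_j)$ for its own RM $M$. The language of that word has first prime $L_{f_i}$, so $w$ determines $i$.

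A block is heavy if its states have inner witnesses for at least $W/2$ values of $j$. A port is *exposed* if the states of its type have outer witnesses for at least $W/2$ values of $j$. There are at most $2n_Z/W$ of each. Every state whose type is an unexposed port lies in a heavy block.

Declare a port spoiled if it is exposed or an entry vertex. Lemma 5(a) gives (a). Each heavy block accounts for at most four unexposed entry vertices, which gives (b). ∎

### C.3. Proof of Theorem 2

For the upper bound, use $\bar r\le n$ and $\log\ell=O(n)$ in (2).

For the lower bound, take one cyclic trap and $W$ sources, each with an edge to a different port. The flat RM has $O(W^2)$ states. A circular HRM needs one constant-size RM for each $L_v$ and each $\{\mathsf c^k\}$, plus a root that calls the sources in order. It has $O(W)$ states.

In any HRM, each source is the type of an active state, reached by reading $\mathsf d$'s. By Lemma 6(a), the source's port is spoiled or that state's block is heavy. By Lemma 5(b), a block serves at most four sources. Hence $W\le4c_0|H|/W$, so $|H|=\Omega(W^2)$. ∎

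### C.4. Proof of Theorem 3

Passing to the line digraph, we may assume the following form of multicut. We are given an acyclic digraph $G$ on a vertex set $V$, and sets $A_i,B_i\subseteq V$. A multicut is a set of vertices meeting every path from $A_i$ to $B_i$, for every $i$. By adding isolated vertices and empty sets, we make both $|V|$ and the number of pairs equal to some $m\ge2$. Note that $\mu\le m$.

An HRM pays for every source that reaches a trap, whereas multicut penalizes only matching pairs. We therefore use many copies of $G$, wired so that the cost of a non-matching pair is shared among many copies and the cost of a matching pair is not.

**Parameters.** Let $b=\lceil3\log_2m\rceil$. Choose sets $S_1,\dots,S_m\subseteq[t]$, with $t=O(\log m)$, such that $|S_j\setminus S_i|\ge b$ whenever $i\ne j$. To obtain them, greedily choose $m$ binary words of length $10b$ at mutual Hamming distance at least $b$, append to each its complement, and take supports. Write $\bar S_j=[t]\setminus S_j$ and $X=2^t$. Choose prime numbers $W\in[m^4X,2m^4X]$ and $W'\in[mW,2mW]$, and let $\Delta=XW'$.

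**Construction.** All traps are cyclic for case (a) and wide for case (b). There is one *large* trap $Z_*$ with $W'$ ports. For each $j\in[m]$ and $z\in\{0,1\}^{\bar S_j}$, there is a *small* trap $Z_{j,z}$ with $W$ ports.

To connect a vertex to a list of targets, we use a *comb*: a path starting at that vertex, whose $k$-th vertex also has an edge to the $k$-th target. The network has the following combs.

- For $v\in V$ and $x\in\{0,1\}^t$, there is a *node* $(v,x)$. Its targets are the nodes $(v',x)$ for the edges $v\to v'$ of $G$, then $m^2$ ports of $Z_{j,x|\bar S_j}$ for each $j$ with $v\in B_j$, and lastly one port of $Z_*$.
- For $i\in[m]$, $y\in\{0,1\}^{S_i}$ and $\kappa\in[m^2]$, there is a source $(i,y,\kappa)$. Its targets are the nodes $(v,x)$ with $v\in A_i$ and $x|S_i=y$.

No port is used twice, which is possible since $m^3X\le W$.

Since $|S_i|\le t-b$, there are at most $m^3\,2^{t-b}\le X$ sources. Each has a comb of at most $mX$ vertices, all private to it. The combs of the nodes have at most $3m^4X\le3W$ vertices in total. There are at most $mX$ small traps. Hence $n_\Gamma=O(\Delta)$, and the flat RM has polynomial size.

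With cyclic traps, the RM uses four labels. With wide traps, it is acyclic and uses $W'+4$ labels, which require $O(\log N)$ propositions. Unused labels lead to rejection.

**From a Multicut to an HRM.** Let $C$ be a multicut of size $\mu$, and call $(v,x)$ a *cut node* if $v\in C$. First build a constant-size RM for each $\{\mathsf c^k\}$ with $k\le n_\Gamma$, which reads $\mathsf c$ and calls the previous one. For wide traps, also build a constant-size RM for each $\{\mathsf a_1,\mathsf a_2,\dots\}L_{f_i}$. These RMs have $O(\Delta)$ states in total.

An RM can now store a set of vertices with one state per vertex. From $v$, it accepts on $\mathsf d$, makes a tail call to the RM for $\{\mathsf c^v\}$ on $\mathsf c$, and follows edges by leaf calls. From $z_i$ on $\mathsf a_j$, it calls the RM built for $f_i$, with return state $g_j$. Other labels lead to rejection. Any trap that an RM touches is stored in full.

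Each cut node gets an RM storing everything reachable from it. This includes at most $m$ small traps, so the RM has $O(W')$ states. The total over the cut nodes is $O(\mu\Delta)$.

Each source gets an RM storing everything reachable from it without entering a cut node. An edge to a cut node leads instead to a state that makes a tail call to that node's RM. Apart from small traps, each of these RMs has $O(W')$ states, for a total of $O(\Delta)$.

Suppose the RM of $(i,y,\kappa)$ touches $Z_{j,z}$. Then some path from $A_i$ to $B_j$ avoids $C$, so $i\ne j$. Also, $y$ and $z$ are restrictions of a common $x$, so together they form an assignment to $S_i\cup\bar S_j$. This set has at most $t-b$ elements. The number of small traps stored by all sources is thus at most $m^2\cdot m^2\cdot2^{t-b}\le mX$. They take $O(mXW)=O(\Delta)$ states.

The root calls the RMs of the sources in order. The result is a prompt HRM for $L$ with $O(\mu\Delta)$ states.

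**From an HRM to a Multicut.** Let $H$ be as in Appendix C.2. For each $x$, let $C_x$ be the set of $v\in V$ such that the comb of $(v,x)$ contains an entry vertex.

For such a node, take the last entry vertex of its comb and an entry state of that type. By Lemma 5(a), the block of this state contains the last vertex of the comb. So either the node's port in $Z_*$ is spoiled, or the block is heavy for $Z_*$. Different nodes give different ports and different entry states, and a block has at most four entry states. By Lemma 6(b),

$$\sum_x|C_x|\le4c_0|H|/W'.\tag{4}$$

Call $x$ *bad* if $C_x$ is not a multicut. For a bad $x$, fix an index $i$ and a path from $A_i$ to some $v\in B_i$ that avoids $C_x$. Let $Z=Z_{i,x|\bar S_i}$.

For each $\kappa\in[m^2]$, follow the corresponding network path from the source $s=(i,x|S_i,\kappa)$ to the comb vertex that points to the $\kappa$-th port of $(v,x)$ in $Z$. All entry vertices on this path lie in the comb of $s$. Take the last of them, or $s$ itself if there is none. This vertex is private to $s$ and is the type of an active state. By Lemma 5(a), the block of that state contains the rest of the path. So either the port is spoiled or the block is heavy for $Z$.

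Charge $(x,\kappa)$ to the port in the first case, and to the triple of $Z$, the block and $s$ in the second. A port determines $(x,\kappa)$. So does the pair $(Z,s)$, because it specifies $x$ on both $S_i$ and $\bar S_i$. By Lemma 5(b), a block occurs with at most four sources. Summing Lemma 6(b) over the small traps gives

$$m^2\cdot|\{x: x\text{ is bad}\}|\le4c_0|H|/W.\tag{5}$$

If at least half of the $x$ are bad, then (5) gives $|H|\ge m^2XW/(8c_0)\ge\mu\Delta/(16c_0)$. Otherwise $\sum_x|C_x|\ge\mu X/2$, and (4) gives $|H|\ge\mu\Delta/(8c_0)$. Hence $\mathrm{opt}(L)=\Theta(\mu\Delta)$. With wide traps the argument also covers circular HRMs, so $\mathrm{opt}^\circ(L)=\Theta(\mu\Delta)$ in that case.

Finally, $N$ is polynomial in the number $n$ of vertices of the multicut instance. A $2^{\log^{1-\epsilon}N}$-approximation for unflattening would therefore estimate $\mu$ within $2^{\log^{1-\epsilon/2}n}$ for large $n$. By the theorem of Chuzhoy and Khanna, this is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
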